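\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rel}{\mathrm{Rel}}
\newcommand{\sign}{\mathrm{sign}}

\title{Multitask Learning of Halfspaces:\\ Tight Bounds on the Samples per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bairaktari, Blanc, Tan, Ullman, and Zakynthinou showed that halfspaces with margin $\gamma$ over $k$ shared features out of $d$ can be multitask learned in polynomial time from $\mathrm{poly}(k/\gamma)$ samples per task. We determine the optimal number for efficient statistical query learners, whose queries may be arbitrary functions of a task's entire sample. For $k\ge\gamma^{-4.01}$ and large $d$ it is $\Theta(\gamma^{-4}\log k)$, whereas exhaustive search needs only $O(\gamma^{-2}\log k)$. The lower bound is unconditional, applies to improper learners, and allows any inverse-polynomial tolerance, which models any polynomial number of tasks.

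In this model, therefore, halfspaces themselves separate distribution-free attribute-efficient learning from multitask learning. Those authors left such a separation open. A second natural class gives arbitrarily large polynomial gaps. Both results come from a general construction of random matrices that always contain a planted structure, although any $r$ of their columns are exactly uniform.
\end{abstract}

\section{Introduction}

When many learning tasks depend on the same few features, the cost of finding those features can be divided among the tasks. With enough tasks, each one has to supply only the data it would need if the features were known. This principle is well understood statistically~\cite{Bax00,ABB24}. It is much less clear whether a computationally efficient learner can achieve it.

Bairaktari, Blanc, Tan, Ullman, and Zakynthinou~\cite{BBTUZ22} studied this question for Boolean classification. Their simultaneous boosting algorithm learns large-margin halfspaces with a number of samples per task that is independent of the dimension, though polynomially larger than the statistical optimum. They also used secret sharing to build a class that is \emph{attribute-efficiently} learnable~\cite{Lit88} but conditionally hard to multitask learn. That separation is tied to a particular input distribution, and they asked for a distribution-free one. Later lower bounds for multitask classification address other questions, such as the hardness of empirical risk minimization~\cite{DQ24} and statistical limits on adaptation~\cite{HX26}. We know of no earlier computational lower bound on the samples per task for improperly learning halfspaces with shared features.

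In this work we show that, for statistical query learners, a quadratic overhead in the samples per task is unavoidable and that nothing more is needed. Every task must pay this overhead, however many other tasks there are. The bound holds even when a learner who knew the shared features would have ample time to solve each task optimally by brute force.

\subsection{Our Results}

We state the results informally here and give definitions in Section~\ref{sec:prelims}. There are $n$ tasks, each a distribution on $\bits^d\times\bits$ labeled by its own function from a class $\cC$. All of these functions depend only on one unknown set $V$ of at most $k$ features. The learner gets $m$ samples per task and aims for small average error, which in this overview is a constant.

Our lower bounds are for the statistical query (SQ) model~\cite{Kea98}, applied at the level of tasks. The learner may choose any bounded function of a task's $m$ samples and obtain its approximate average over tasks. Afterwards, each task computes a hypothesis from the answers and its own raw sample in any way it likes. The learner is \emph{efficient} if it makes $\mathrm{poly}(d)$ queries of tolerance $1/\mathrm{poly}(d)$.

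\medskip\noindent\textbf{Tight Bounds for Halfspaces.}
Let $\cC_\gamma$ be the class studied in~\cite{BBTUZ22}: the functions $\sign(\theta\cdot x)$ with $|\theta\cdot x|\ge\gamma\|\theta\|_2$ on the whole hypercube. Simultaneous boosting learns it with $m=O(k^2/\gamma^2)$.

\begin{theorem}[Informal]\label{thm:intro-half}
Suppose $k\ge\gamma^{-4.01}$ and $\log d\gg\gamma^{-4}\log(2/\gamma)\log k$. Then $\Theta(\gamma^{-4}\log k)$ samples per task are necessary and sufficient for an efficient SQ learner to multitask learn $\cC_\gamma$. With $d^k$ queries, $O(\gamma^{-2}\log k)$ samples per task suffice.
\end{theorem}

The lower bound is the main result. Up to the factor $\log(2/\gamma)$, the condition on $d$ says that $m\ll\log d$, which is the regime that motivates multitask learning. The constant $4.01$ can be replaced by any constant above $4$. For smaller $k$ we get the lower bound $k^{1-\eta}$ for every $\eta>0$.

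The hard tasks are majorities of $s\approx\gamma^{-2}$ shared features, so the gap is $s\log k$ versus $s^2\log k$. Similar gaps are known for single-task sparse regression, under low-degree or sparse PCA conjectures~\cite{BDT24,KKMR24}. In those results the obstacle is the search over all supports of size $s$. In our regime that search is cheap once $V$ is known, because $k^s\le d$. So no single-task lower bound in dimension $k$ implies Theorem~\ref{thm:intro-half}. We have to keep $V$ hidden from a learner that can pool vastly more data than is needed to identify it.

\medskip\noindent\textbf{Distribution-Free Separations.}
Winnow~\cite{Lit88} learns a single task from $\cC_\gamma$ under every distribution, in polynomial time and with $O(\gamma^{-4}\log d)$ samples. Theorem~\ref{thm:intro-half} thus gives, in the SQ model, the distribution-free separation requested in~\cite{BBTUZ22}. Another natural class has a larger gap. Let $\cA_{t,k}$ consist of the functions $g(\sigma\cdot x)$, where $\sigma\in\{0,\pm1\}^d$ has at most $k$ nonzero entries and $g:\mathbb Z\to\bits$ changes sign at most $t$ times.

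\begin{theorem}[Informal]\label{thm:intro-alt}
Fix an odd $t\ge3$, and let $d$ be large relative to $k$. Then:
\begin{enumerate}
\item $\cA_{t,k}$ is attribute-efficiently learnable under every distribution,
\item exhaustive search multitask learns it with $O(k)$ samples per task, but
\item every efficient SQ multitask learner needs $\Omega(k^{t/2-0.01})$ samples per task.
\end{enumerate}
\end{theorem}

\medskip\noindent\textbf{Hiding the Shared Features.}
A hard task will be the uniform distribution on $N$ labeled points. We record it as a matrix with rows $y_ix_i$ and one column per feature. The natural first attempt is to plant $s$ columns whose sum is the all-ones vector. This is a Boolean version of the negative spike used in~\cite{BB20,BDT24,KKMR24}. But planted columns are slightly biased and slightly correlated, and averaging over many tasks exposes them.

We remove these traces exactly. For every constant $r$, we construct a distribution in which a planted majority is \emph{always} present, yet \emph{any $r$ columns are uniform} (Theorem~\ref{thm:lift}). The $k$ shared columns are divided into groups. A few groups carry a planted structure, and the rest are decoys that cancel its effect on every set of $r$ columns.

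Repairing an almost independent distribution by mixing it with another is an idea of Alon, Goldreich, and Mansour~\cite{AGM03}, sharpened in~\cite{AAK07,OZ18}. The sharp bound of O'Donnell and Zhao~\cite{OZ18} uses hypercontractivity for bits. Our coordinates are columns with $2^N$ possible values, for which hypercontractivity loses factors exponential in $N$. Our main technical step, Lemma~\ref{lem:bounded}, avoids this loss. The remaining steps use established ideas: bounded independence implies SQ hardness~\cite{BFJ94,FPV18}, and indistinguishability from random labels rules out improper learning~\cite{DLS14}.

Two questions remain open. We do not prove hardness for all polynomial-time algorithms under a standard assumption, and for $k\ll\gamma^{-4}$ our bounds do not match.

\section{Preliminaries}\label{sec:prelims}

Throughout, $2\le k\le d$ and $\gamma\in(0,1]$. We write $[n]=\{1,\dots,n\}$, and $\rel(f)$ for the set of coordinates on which $f:\bits^d\to\bits$ depends. A \emph{task} is a distribution $D$ on $\bits^d\times\bits$. The error of a hypothesis $h$ on $D$ is $\Pr_{(x,y)\sim D}[h(x)\ne y]$.

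\begin{definition}[Multitask learning~\cite{BBTUZ22}]\label{def:mtl}
A collection of tasks is \emph{$(\cC,k)$-realizable} if there is a set $V\subseteq[d]$ with $|V|\le k$ such that each task is labeled by some $f\in\cC$ with $\rel(f)\subseteq V$. A multitask learner receives independent samples $S^{(i)}\sim(D^{(i)})^m$ from $n$ such tasks and outputs a hypothesis for each. Its \emph{average error} is the mean of the $n$ errors.
\end{definition}

\begin{definition}[SQ multitask learning]\label{def:sq}
Let $\cP$ be a distribution on a finite $(\cC,k)$-realizable collection of tasks. An \emph{SQ learner for $(\cC,k)$}, with $m$ samples per task and tolerance $\tau$, adaptively chooses queries $\phi:(\bits^d\times\bits)^m\to[-1,1]$. Each is answered by a number within $\tau$ of
\[
\E_{D\sim\cP}\,\E_{S\sim D^m}[\phi(S)].
\]
The learner then outputs a rule $H$ that maps a sample $S$ to a hypothesis $H_S$. The error of this rule is
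\[
\E_{D\sim\cP}\,\E_{S\sim D^m}\Pr_{(x,y)\sim D}[H_S(x)\ne y].
\]
Both the learner and the rule may be randomized. The \emph{error of the learner} is the expected error of its rule, in the worst case over $\cP$ and over valid oracles. The learner is \emph{$a$-efficient} if it makes at most $d^a$ queries and $\tau\ge d^{-a}$.
\end{definition}

\paragraph{Comparison with sample-based learning}
Tasks drawn independently from $\cP$ form an instance of Definition~\ref{def:mtl}, and the error of a rule is its expected average error on them. An $a$-efficient learner can be simulated using $d^{O(a)}$ such tasks. The model describes algorithms in which tasks interact through averages. For example, each round of simultaneous boosting selects a feature from $d$ scores averaged over tasks, and each task then updates its own coefficients. Gradient methods on shared parameters with local adaptation have the same form. Queries and rules may use unlimited computation. In particular, every single-task algorithm is an SQ learner that makes no queries.

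\section{Efficient multitask learning with a shared prior}

This section proves the upper bounds in Theorem~\ref{thm:intro-half}. The efficient algorithm runs Winnow on each task from a shared initial weight vector, which it improves whenever a run goes badly. The update is a form of the ``mixing past posteriors'' method of Bousquet and Warmuth~\cite{BW02}; see~\cite{HPT20} for related multitask algorithms.

\begin{theorem}[Upper bound for halfspaces]\label{thm:upper}
Let $\varepsilon\in(0,1)$, $M=2\gamma^{-4}\ln(480k^2/\varepsilon)$, and $m\ge2M/\varepsilon$.
\begin{enumerate}
\item Any $n\ge4k\ln(2d)/\varepsilon$ tasks that are $(\cC_\gamma,k)$-realizable can be learned to expected average error $\varepsilon$, from $m$ samples each, with $O(nmd)$ arithmetic operations.
\item There is an SQ learner for $(\cC_\gamma,k)$ with $m$ samples per task and error at most $\varepsilon$ that makes $O(kd\log d)$ queries of tolerance $\min\{\varepsilon/8,1/(4d)\}$.
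\end{enumerate}
\end{theorem}

Write $\bar x=(x,-x)$ for the vector of all $2d$ literals.

\begin{fact}\label{fact:margin}
Every $f\in\cC_\gamma$ has at most $\gamma^{-2}$ relevant features. There is a probability vector $u$, supported on their literals, with $f(x)\,(u\cdot\bar x)\ge\gamma^2$ for all $x$.
\end{fact}
\begin{proof}
Normalize so that $\|\theta\|_2=1$. If $j$ is relevant, then flipping $x_j$ moves $\theta\cdot x$ from at least $\gamma$ to at most $-\gamma$ for some $x$. Hence $|\theta_j|\ge\gamma$, which proves the first claim. Let $\theta'$ be $\theta$ with the irrelevant coordinates set to zero. Then $\|\theta'\|_1\le\sum_j\theta_j^2/\gamma=1/\gamma$. Averaging $f(x)(\theta\cdot x)\ge\gamma$ over the irrelevant coordinates gives $f(x)(\theta'\cdot x)\ge\gamma$. Give the literal $\sign(\theta'_j)x_j$ weight $|\theta'_j|/\|\theta'\|_1$.
\end{proof}

\begin{figure}[ht]
\centering
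\fbox{\begin{minipage}{0.92\linewidth}
\textsc{Winnow}$(\pi,S)$:

\smallskip
\textbf{Input:} A positive probability vector $\pi$ on the $2d$ literals, and a sample $S$ of size $m$.\\
\textbf{Output:} A weight vector and a hypothesis.

\smallskip
Set $w=\pi$. For each $(x,y)$ in $S$, in order:
\begin{enumerate}
\item (Predict). Guess the label $\sign(w\cdot\bar x)$.
\item (Update). After a mistake, multiply each $w_j$ by $\exp(\gamma^2y\bar x_j)$ and renormalize.
\end{enumerate}
Return the final $w$, and the predictor used at a uniformly random one of the $m$ steps.
\end{minipage}}
\caption{Winnow started from a prior $\pi$}
\end{figure}

If $\pi$ is independent of $S$, the expected error of the returned hypothesis is the expected number of mistakes divided by $m$. Call a run \emph{costly} if it makes more than $M$ mistakes. Let $\bar V$ be the set of at most $2k$ literals of the shared features.

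\begin{lemma}\label{lem:costly}
A costly run ends with $w_j\ge(480k^2/\varepsilon)\,\pi_j$ for some $j\in\bar V$.
\end{lemma}
\begin{proof}
At a mistake $y(w\cdot\bar x)\le0$, so by Hoeffding's lemma the normalizer is at most $e^{\gamma^4/2}$. With $u$ from Fact~\ref{fact:margin}, each mistake therefore increases $\sum_ju_j\ln(w_j/\pi_j)$ by at least $\gamma^4/2$. After $M$ mistakes this average is at least $\ln(480k^2/\varepsilon)$.
\end{proof}

\begin{lemma}\label{lem:potential}
Start from the uniform $\pi$ and repeatedly set $\pi\leftarrow(2k\pi+v)/(2k+1)$, where each $v$ is a probability vector with $v_j\ge30k\pi_j$ for some $j\in\bar V$. There can be at most $2k\ln(2d)$ such updates.
\end{lemma}
\begin{proof}
The potential $\sum_{j\in\bar V}\ln(1/\pi_j)$ is nonnegative and starts at no more than $2k\ln(2d)$. An update raises each term by at most $1/(2k)$ and lowers one term by at least $\ln10$. So the potential falls by more than $1$.
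\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For part 1, run \textsc{Winnow} on the tasks in order. After each costly run, update $\pi$ using $v=w$. The two lemmas allow at most $2k\ln(2d)$ costly runs. The expected average error is thus at most $M/m+2k\ln(2d)/n\le\varepsilon$.

For part 2, query the probability that a run from the current $\pi$ is costly. If the answer is at most $3\varepsilon/8$, output the rule \textsc{Winnow}$(\pi,\cdot)$. Its error is at most $\varepsilon/2+M/m\le\varepsilon$. Otherwise the true probability is at least $\varepsilon/4$, so by Lemma~\ref{lem:costly} some $j\in\bar V$ has
\[
\E[w_j]\ge\frac{\varepsilon}{8k}\cdot\frac{480k^2}{\varepsilon}\,\pi_j=60k\pi_j.
\]
Query all $2d$ coordinates of $\E[w]$ and add $\tau$ to each answer. The resulting vector dominates $\E[w]$ and has sum at most $2$. Normalize it to get $v$, update $\pi$, and repeat. Lemma~\ref{lem:potential} bounds the number of rounds.
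\end{proof}

More queries allow fewer samples, so the lower bound of the next section is computational.

\begin{proposition}[Exhaustive search]\label{prop:search}
For $\varepsilon\in(0,1/2)$, there is an SQ learner for $(\cC_\gamma,k)$ with error at most $\varepsilon$ that uses $\binom dk$ queries of tolerance $\varepsilon/4$ and $m=O(\gamma^{-2}\log(k)\log(1/\varepsilon)/\varepsilon)$ samples per task.
\end{proposition}
\begin{proof}
Let $s=\lfloor\gamma^{-2}\rfloor$ and fix a $k$-set $V'$. By Fact~\ref{fact:margin} and the Sauer--Shelah lemma, the functions $f\in\cC_\gamma$ with $\rel(f)\subseteq V'$ label $v\ge s$ points in at most $k^s(ev/s)^s$ ways. Their VC dimension is therefore $O(s\log k)$. By~\cite{BEHW89}, with probability at least $1-\varepsilon/4$ every such function that is consistent with $S$ has error at most $\varepsilon/4$.

For each $V'$, query the probability that a consistent function exists. Some answer is at least $1-\varepsilon/4$, and for that $V'$ the true probability is at least $1-\varepsilon/2$. Output the rule that returns a consistent function on this $V'$ whenever there is one.
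\end{proof}

In the setting of Definition~\ref{def:mtl}, the generalization theorem of~\cite{BBTUZ22} gives the analogous statement. For constant error and confidence, empirical risk minimization needs $O(v)$ samples per task and $O(k\log d)$ in total, where $v$ is the VC dimension given the shared features.

\section{Lower Bound}

The main theorem of this section is the following.

\begin{theorem}[Lower bound for halfspaces]\label{thm:lower}
For every integer $a\ge1$ and every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds. Let $\kappa=\min\{\gamma^{-4},k^{1-\eta}\}$, and suppose $\ln d\ge C\kappa\ln(2\kappa)\ln k$. Every $a$-efficient SQ learner for $(\cC_\gamma,k)$ with $1\le m\le c\,\kappa\ln k$ samples per task has error at least $2/5$.
\end{theorem}

We work with functions of a matrix $Z\in\bits^{N\times K}$. Expectations, norms, and densities refer to the uniform distribution unless stated otherwise. For a set $I$ of columns, $Z_I$ is the corresponding submatrix and $F_I=\E[F\mid Z_I]$. The \emph{Efron--Stein components} of $F$ are
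\[
F^{=T}=\sum_{I\subseteq T}(-1)^{|T\setminus I|}F_I .
\]
The component $F^{=T}$ depends only on $Z_T$ and has mean zero in each column of $T$. The components are orthogonal, they give the unique decomposition of $F$ with these properties, and $F_I=\sum_{T\subseteq I}F^{=T}$. Hence $F^{\le r}=\sum_{|T|\le r}F^{=T}$ satisfies $(F^{\le r})_I=F_I$ whenever $|I|\le r$.

\begin{fact}\label{fact:rio}
For $q>2$, we have $\|F\|_q^2\le\sum_T(q-1)^{|T|}\|F^{=T}\|_q^2$.
\end{fact}
\begin{proof}
If $\E[Y\mid X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ by~\cite[Proposition 2.1]{Rio09}. Let $X$ be the average of $F$ over the first column and $Y=F-X$. Split both parts along the second column in the same way, and continue through all columns.
\end{proof}

\subsection{From quiet planting to exact independence}

Fix an integer $r\ge1$ and $\eta\in(0,1)$, and let $q=\lceil40r/\eta\rceil$. From now on, $O(\cdot)$ and ``$k$ large'' may depend on $r$ and $\eta$, but not on $N$ or $K$. We always have $K\le k$.

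Write $Z_{i,T}=\prod_{j\in T}Z_{ij}$. A value $z_A$ of the columns in $A$ is \emph{typical} if
\[
\Big|\sum_{i=1}^Nz_{i,T}\Big|\le4\sqrt{rN\ln k}\qquad\text{for all }T\subseteq A\text{ with }1\le|T|\le r.
\]

\begin{definition}[Quiet density]\label{def:quiet}
A density $L$ on $\bits^{N\times K}$ is \emph{quiet} if, for all disjoint $A,B\subseteq[K]$ with $|A|,|B|\le r$ and all typical $z_A$,
\[
\big\|L^{=A\cup B}(z_A,\cdot)\big\|_q\le k^{\eta/10}K^{-|B|/2}.
\]
\end{definition}

This strengthens the usual low-degree condition that $\|L^{\le r}\|_2$ be small, by requiring that it survive conditioning on a few typical columns.

\begin{theorem}[Exact hiding]\label{thm:lift}
There is a constant $W=W(r)$ such that the following holds for large $k$. Let $K\le k^{1-\eta}$, and let $L$ be a quiet density on $\bits^{N\times K}$. Then there is a density $\Pi$ on $\bits^{N\times k}$ such that:
\begin{enumerate}
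\item under $\Pi$, any $r$ columns are independent and uniform,
\item every matrix in the support of $\Pi$ has $K$ consecutive columns that form a matrix in the support of $L$, and
\item $\|\Pi\|_2\le2(2\|L\|_\infty)^W$.
\end{enumerate}
\end{theorem}

The first step shows that, once atypical matrices are discarded, a bounded function has the same $r$-column marginals as the planted density. This function may take negative values.

\begin{lemma}[Bounded substitute]\label{lem:bounded}
If $k$ is large and $L$ is quiet, there are a density $L^{(1)}\le2L$ and a function $h$ with $|h|\le k^{\eta/4}$ such that $h_I=L^{(1)}_I$ for all $|I|\le r$.
\end{lemma}
\begin{proof}
Let $\cT$ be the event that the whole matrix is typical. Define
\[
P=L^{\le r},\qquad h_0=P\,\ind_{\cT}\,\ind[\,|P|\le k^{\eta/5}\,],\qquad R=L\ind_{\cT}-h_0 .
\]
We claim that
\begin{equation}\label{eq:residual}
|R_I(z_I)|\le k^{-2r}\qquad\text{for all }|I|\le r\text{ and all }z_I.
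\end{equation}
If $z_I$ is not typical, then $\cT$ fails and $R_I(z_I)=0$. So fix a typical $z_I$. Since $L_I=P_I$,
\begin{equation}\label{eq:three}
|R_I(z_I)|\le\E[L\ind_{\neg\cT}\mid z_I]+\E[\,|P|\ind_{\neg\cT}\mid z_I]+\E\big[\,|P|\,\ind[|P|>k^{\eta/5}]\mid z_I\big].
\end{equation}
Given $z_I$, the event $\neg\cT$ is a union of at most $k^r$ events $\cB_T$. Here $T\not\subseteq I$, $|T|\le r$, and $\cB_T$ says that $T$ violates typicality. Each such $T$ contains a column that has not been fixed, so $\sum_iZ_{i,T}$ is still a sum of independent uniform signs. Hoeffding's inequality gives $\Pr[\cB_T\mid z_I]\le2k^{-8r}$.

Consider the first term of~\eqref{eq:three}. The function $L_{I\cup T}$ is a sum of at most $4^r$ components $L^{=A\cup B}$ with $A\subseteq I$ and $B\subseteq T\setminus I$. By quietness, $\|L_{I\cup T}(z_I,\cdot)\|_2\le4^rk^{\eta/10}$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:first}
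\E[L\ind_{\neg\cT}\mid z_I]\le\sum_T\E[L_{I\cup T}\ind_{\cB_T}\mid z_I]=O(k^{\eta/10-3r}).
\end{equation}

For the other two terms, write
\[
P(z_I,\cdot)=\sum_{A\subseteq I}\ \sum_{\substack{B\subseteq[K]\setminus I\\|B|\le r-|A|}}L^{=A\cup B}(z_A,\cdot).
\]
For each $A$, the inner sum is an Efron--Stein decomposition in the columns outside $I$. Fact~\ref{fact:rio} and quietness give
\[
\|P(z_I,\cdot)\|_q\le2^rk^{\eta/10}\Big(\sum_{b\le r}\binom Kb\frac{(q-1)^b}{K^b}\Big)^{1/2}\le2^re^{q/2}k^{\eta/10}.
\]
By Cauchy--Schwarz, the second term of~\eqref{eq:three} is $O(k^{\eta/10-7r/2})$. The third is at most
\[
\|P(z_I,\cdot)\|_q^q\;k^{-(q-1)\eta/5}=O(k^{\eta/5-q\eta/10})=O(k^{\eta/5-4r}).
\]
All three terms are $o(k^{-2r})$, which proves~\eqref{eq:residual}.

It follows that $|R^{\le r}|\le(k^r+1)2^rk^{-2r}\le1$ everywhere. Taking $I=\emptyset$ in~\eqref{eq:first} shows that $\zeta=\E[L\ind_\cT]\ge1/2$. Set
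\[
L^{(1)}=L\ind_\cT/\zeta,\qquad h=(h_0+R^{\le r})/\zeta .
\]
For $|I|\le r$ we have $h_I=(h_0+R)_I/\zeta=L^{(1)}_I$. Finally, $|h|\le2(k^{\eta/5}+1)\le k^{\eta/4}$.
\end{proof}

Next we choose which groups of columns carry a planted structure. The choices must look independent, but they must never leave every group empty.

\begin{lemma}[Selectors]\label{lem:select}
Let $\lambda=2r+2$. There is $W=W(r)$ such that, for every $G\ge\max\{W,2\lambda\}$, some random vector $b\in\{0,1\}^G$ has the following two properties. It always has between $1$ and $W$ ones, and any $r$ of its coordinates are independent Bernoulli variables with mean $p=\lambda/G$.
\end{lemma}
\begin{proof}
Choose $W\ge r+1$ so that $\sum_{j>W}\lambda^jj^r/j!\le e^{-2\lambda}$. Let $\omega_j=\Pr[\mathrm{Bin}(G,p)=j]$. Then $\omega_j\le\lambda^j/j!$ and $\omega_0\ge e^{-2\lambda}$. Let $\ell_1,\dots,\ell_{r+1}$ be the Lagrange basis for the nodes $1,\dots,r+1$. Define $\omega'$ on $\{1,\dots,W\}$ by
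\[
\omega'_i=\omega_i+\omega_0\ell_i(0)+\sum_{j>W}\omega_j\ell_i(j)\quad(i\le r+1),\qquad \omega'_i=\omega_i\quad(i>r+1).
\]
By Lagrange interpolation, $\omega'$ and $\omega$ have the same moments of orders $0,\dots,r$.

We check that $\omega'\ge0$. For $1\le i\le r+1$ we have $|\ell_i(0)|=\binom{r+1}i$, and $|\ell_i(j)|\le j^r$ for $j>W$. Also
\[
\omega_i\ge\omega_0\binom Gip^i\ge\omega_0\binom\lambda i\ge2\omega_0\binom{r+1}i .
\]
Therefore $\omega'_i\ge\omega_0-e^{-2\lambda}\ge0$.

Draw $X$ from $\omega'$ and let $b$ be a uniformly random vector with $X$ ones. Any $j\le r$ given coordinates all equal $1$ with probability $\E\binom Xj/\binom Gj=p^j$. These probabilities determine the joint law of any $r$ coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Form $G=\lfloor k/K\rfloor\ge k^\eta/2$ groups of $K$ consecutive columns, and make any leftover columns independent and uniform. Take $L^{(1)}$ and $h$ from Lemma~\ref{lem:bounded}, and $b$ and $p$ from Lemma~\ref{lem:select}. We have $\E h=1$, and $p|h|\le1$ for large $k$. So the \emph{decoy}
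\[
L^{(0)}=\frac{1-ph}{1-p}
\]
is a density. To sample from $\Pi$, draw $b$, and then independently draw each group $g$ from $L^{(b_g)}$.

Any $r$ columns meet at most $r$ groups. The selectors of those groups are independent. The groups are therefore independent, each with density
\[
pL^{(1)}+(1-p)L^{(0)}=1+p(L^{(1)}-h).
\]
The marginal of this density on at most $r$ columns is $1$, which proves item 1. Item 2 holds because some $b_g$ equals $1$ and $L^{(1)}\le2L$.

For item 3, note that $L^{(0)}-1=p(1-h)/(1-p)$ has mean zero. Thus $\|L^{(0)}\|_2^2\le1+4p^2k^{\eta/2}$, and
\[
\|L^{(0)}\|_2^G\le\exp(2\lambda^2k^{\eta/2}/G)\le2
\]
for large $k$. Every density has $2$-norm at least $1$, so the triangle inequality gives
\[
\|\Pi\|_2\le\max_b\prod_g\|L^{(b_g)}\|_2\le2(2\|L\|_\infty)^W.\qedhere
\]
\end{proof}

\subsection{From exact independence to hard tasks}

Let $\cC$ be $\cC_\gamma$ or $\cA_{t,k}$. Both classes are defined in every dimension and are closed under permuting variables and adding irrelevant ones. Call a matrix \emph{$\cC$-positive} if some odd function in $\cC$ equals $+1$ on all of its rows.

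\begin{lemma}\label{lem:sq}
Let $r=6a+3$. Suppose a density $\Pi$ on $\bits^{N\times k}$ is supported on $\cC$-positive matrices and makes any $r$ columns independent and uniform. If $d\ge\max\{50,4k^2,\|\Pi\|_2^2\}$ and $m\le N/10$, then every $a$-efficient SQ learner for $(\cC,k)$ with $m$ samples per task has error at least $2/5$.
\end{lemma}
\begin{proof}
A matrix $Z\in\bits^{N\times d}$ with rows $z^1,\dots,z^N$, together with a vector $y\in\bits^N$, defines a task: choose $i\in[N]$ uniformly and output $(y_iz^i,y_i)$. We always take $y$ uniform and independent of $Z$.

Fix $k$ disjoint blocks of $\lfloor d/k\rfloor\ge\sqrt d$ features. Form $V=\{v_1,\dots,v_k\}$ by choosing one feature independently and uniformly from each block. Let $\cP_V$ be the distribution of the task when $Z$ has density $\Pi^V(Z)=\Pi(Z_V)$. If $f$ is odd and $f(z^i)=1$, then $f(y_iz^i)=y_i$. So the support of $\cP_V$ is $(\cC,k)$-realizable.

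As a reference, let $\cP_0$ be the distribution of the task when $Z$ is uniform. Under $\cP_0$, all $N$ points and labels are independent and uniform. With probability at least $9/10$, the test index differs from all $m$ training indices. In that case the test label is independent of the sample and the test point. Hence every rule has error at least $9/20$ under $\cP_0$.

Now fix a query or a rule. Averaging over $y$ and all remaining randomness, we can write the value of the query, or the error of the rule, as the expectation of a function $\Phi(Z)\in[-1,1]$. Its values under $\cP_V$ and $\cP_0$ differ by $\langle\Phi,\Pi^V-1\rangle$. The nonzero components of $\Pi^V-1$ lie on sets $T\subseteq V$ with $|T|>r$. By Cauchy--Schwarz,
\[
\E_V\langle\Phi,\Pi^V-1\rangle^2\le\|\Pi\|_2^2\sum_{|T|>r}\Pr[T\subseteq V]\,\|\Phi^{=T}\|_2^2\le d\cdot d^{-(r+1)/2}=d^{-3a-1}.
\]
By Markov's inequality, the difference exceeds $d^{-a}$ in absolute value with probability at most $d^{-a-1}$.

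Use the oracle for $\cP_V$ that returns the $\cP_0$ value whenever this is a valid answer, and the true value otherwise. Fix the learner's coins and run it on the $\cP_0$ values. This run produces at most $d^a$ queries and one rule, none of which depends on $V$. With probability at least $1-2/d$ over $V$, all the corresponding differences are at most $d^{-a}$. The learner then behaves identically on $\cP_V$, and its rule has error at least $9/20-1/d$. Averaging over the coins shows that, for some $V$, the expected error is at least $(1-2/d)(9/20-1/d)\ge2/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It remains to plant a majority quietly. We use two elementary estimates.

\begin{lemma}\label{lem:product}
There is $c_0=c_0(r,\eta)>0$ with the following property. Let $A,B$ be disjoint sets of at most $r$ columns each, and let $z_A$ be typical. For each nonempty $T\subseteq A\cup B$, let $\beta_T\in\mathbb C$ satisfy $N|\beta_T|^2\le c_0\ln k$. Then
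\[
F=\prod_{i=1}^N\Big(1+\sum_T\beta_TZ_{i,T}\Big)\qquad\text{satisfies}\qquad\|F(z_A,\cdot)\|_q\le k^{\eta/20}.
\]
\end{lemma}
\begin{proof}
Let $\beta=\max_T|\beta_T|$. The inequality $|1+u|\le\exp(\mathrm{Re}\,u+|u|^2/2)$ gives
\[
|F|\le\exp\Big(\sum_T\mathrm{Re}\,\beta_T\sum_iZ_{i,T}+16^rN\beta^2/2\Big).
\]
By typicality, the sets $T\subseteq A$ contribute at most $2^{r+2}\beta\sqrt{rN\ln k}$ to the exponent. The other sets contribute $\sum_iY_i$, where the $Y_i$ are independent, have mean zero, and satisfy $|Y_i|\le4^r\beta$. Hoeffding's lemma gives $\|\exp(\sum_iY_i)\|_q\le\exp(q16^rN\beta^2/2)$. Altogether,
\[
\|F(z_A,\cdot)\|_q\le\exp\big((2^{r+2}\sqrt{rc_0}+q16^rc_0)\ln k\big).
\]
Now take $c_0$ small enough.
\end{proof}

\begin{fact}\label{fact:slice}
Let $u$ be uniform on the vectors in $\bits^s$ with sum $\nu$, where $|\nu|\le C_0\sqrt s$. Let $\mu_j=\E[u_1\cdots u_j]$. Then $\mu_1=\nu/s$, and $|\mu_j|\le C_1s^{-j/2}$ for $j\le\min\{2r,s\}$, where $C_1\ge1$ depends only on $C_0$ and $r$.
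\end{fact}
\begin{proof}
Multiplying $\sum_lu_l=\nu$ by $u_1\cdots u_j$ gives $\nu\mu_j=j\mu_{j-1}+(s-j)\mu_{j+1}$ for $1\le j<s$. If $s\ge4r$, the bound follows by induction from $\mu_0=1$ and $\mu_1=\nu/s$. If $s<4r$, it follows from $|\mu_j|\le1$.
\end{proof}

\begin{lemma}[A quiet majority]\label{lem:majority}
There is $c_1=c_1(r,\eta)>0$ such that the following holds for large $k$. Let $s$ be odd, $K=s^2\le k$, and $N\le c_1s^2\ln k$. Then there is a quiet density $L$ on $\bits^{N\times K}$ with $\|L\|_\infty\le(s+1)^N$, such that every matrix in its support has $s$ columns that sum to the all-ones vector.
\end{lemma}
\begin{proof}
Split the columns into $s$ blocks of size $s$, and let $J$ contain one independent uniformly random column from each block. Draw the rows of $Z_J$ independently and uniformly from $\{u\in\bits^s:\sum_ju_j=1\}$. Make all other entries independent and uniform. Let $L^J$ be the resulting density, and let $L=\E_JL^J$. A sum of $s$ uniform signs equals $1$ with probability at least $1/(s+1)$, so $\|L\|_\infty\le(s+1)^N$.

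Fix $A$, $B$, and $z_A$ as in Definition~\ref{def:quiet}. The component $(L^J)^{=A\cup B}$ vanishes unless $A\cup B\subseteq J$, and this event has probability at most $s^{-|B|}=K^{-|B|/2}$. When it occurs, the component is a signed sum of at most $4^r$ marginals
\[
(L^J)_I=\prod_{i=1}^N\Big(1+\sum_{\emptyset\ne T\subseteq I}\mu_{|T|}Z_{i,T}\Big),\qquad I\subseteq A\cup B.
\]
Fact~\ref{fact:slice} with $\nu=1$ shows that all of these coefficients have absolute value at most $C_1/s$. So Lemma~\ref{lem:product} applies if $c_1=c_0/C_1^2$. We conclude that
\[
\|L^{=A\cup B}(z_A,\cdot)\|_q\le4^rk^{\eta/20}K^{-|B|/2}\le k^{\eta/10}K^{-|B|/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $r=6a+3$. Since $1\le m\le ck\ln k$, taking $c$ small lets us assume that $k$ is large. Let $s$ be the largest odd integer with $s\le\sqrt\kappa$, so that $s\ge\sqrt\kappa/3$. Let $N=\lfloor c_1s^2\ln k\rfloor$. If $c\le c_1/90$, then $m\le N/10$.

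Since $s^2\le k^{1-\eta}$, Theorem~\ref{thm:lift} applies to the density from Lemma~\ref{lem:majority}. In every matrix in the support of the resulting $\Pi$, the majority of some $s$ columns is $+1$ in all rows. That majority is an odd function with margin $1/\sqrt s\ge\gamma$, so the matrix is $\cC_\gamma$-positive. Moreover,
\[
\ln\|\Pi\|_2^2\le\ln4+2W\big(\ln2+N\ln(s+1)\big)=O(\kappa\ln(2\kappa)\ln k).
\]
For $C$ large enough, all hypotheses of Lemma~\ref{lem:sq} hold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:intro-alt}}

Here $t\ge3$ is a fixed odd integer, and constants may also depend on $t$.

The positive statements are standard. A function $g(\sigma\cdot x)$ in $\cA_{t,k}$ is, up to sign, the sign of a product of at most $t$ factors $2\sigma\cdot x-e$, where each $e$ is odd and $|e|<2k$. The product has absolute value at least $1$, and its coefficients have $\ell_1$-norm at most $(4k)^t$. Winnow on the monomials of degree at most $t$ therefore makes $O((4k)^{2t}\log d)$ mistakes and takes time $d^{O(t)}$ per example. This gives item 1. A fixed set of $k$ features supports at most $2\cdot3^k(2k+1)^t$ functions of the class. The VC dimension given the features is thus $O(k)$, and item 2 follows as in Proposition~\ref{prop:search}. Item 3 is the next theorem.

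\begin{theorem}[Arbitrary polynomial gaps]\label{thm:alt}
For every odd $t\ge3$, integer $a\ge1$, and $\eta\in(0,1)$ there are $c,C>0$ such that the following holds when $\ln d\ge Ck^{t/2+1}$. Every $a$-efficient SQ learner for $(\cA_{t,k},k)$ with $1\le m\le c\,k^{(1-\eta)t/2}$ samples per task has error at least $2/5$.
\end{theorem}

We match moments by Gaussian quadrature, an idea used for SQ lower bounds by Diakonikolas, Kane, and Stewart~\cite{DKS17}.

\begin{lemma}\label{lem:quadrature}
For every large odd $K$ there are a function $g:\mathbb Z\to\bits$ and an exchangeable random vector $u\in\bits^K$ such that:
\begin{enumerate}
\item $g$ changes sign at most $t$ times, and $g(-\nu)=-g(\nu)$ for $\nu\ne0$,
\item $g(\sum_ju_j)=1$ and $|\sum_ju_j|=O(\sqrt K)$ always, and
\item $\E[u_1\cdots u_j]=0$ for $1\le j<t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $t=2\ell-1$, and let $\mathrm{He}_j$ be the $j$th Hermite polynomial. Under the standard Gaussian, $\mathrm{He}_\ell+\mathrm{He}_{\ell-1}$ is orthogonal to every polynomial of degree at most $\ell-2$. It therefore changes sign at least $\ell-1$ times, which forces it to have $\ell$ simple real roots $\xi_1,\dots,\xi_\ell$. By polynomial division, interpolatory quadrature at these roots is exact up to degree $2\ell-2=t-1$. Applying it to squared Lagrange polynomials shows that its weights are positive.

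No pair $\xi,-\xi$ consists of roots, even with $\xi=0$. Otherwise parity would give $\mathrm{He}_\ell$ and $\mathrm{He}_{\ell-1}$ a common zero. Choose small open intervals around the $\xi_i$ so that they and their reflections have pairwise disjoint closures. Let $U$ be the union of the $\ell$ original intervals. Exactly $\ell$ of the $2\ell$ intervals lie in $(0,\infty)$. So there is a function $g$ satisfying item 1 with $g(\nu)=1$ whenever $\nu/\sqrt K\in U$.

Let $\psi(\xi)=(\xi,\xi^2,\dots,\xi^{t-1})$, and let $\bar\psi$ be its Gaussian mean. We claim that $\bar\psi$ lies in the interior of the convex hull of $\psi(U)$. If not, some nonconstant polynomial of degree at most $2\ell-2$ is nonnegative on $U$ and has Gaussian mean zero. By quadrature it vanishes at every $\xi_i$, and by nonnegativity each of these roots is multiple. This contradicts the degree bound.

Hence $\bar\psi$ lies in the interior of the convex hull of finitely many points of $\psi(U)$. That property survives small perturbations. For large odd $K$, move each of these points to $\psi(\nu/\sqrt K)$ for a nearby $\nu/\sqrt K\in U$ with $\nu$ an odd integer. Move $\bar\psi$ to $\E\,\psi(X/\sqrt K)$, where $X$ is a sum of $K$ independent uniform signs. We obtain a random odd integer $\nu$, with $\nu/\sqrt K\in U$, whose first $t-1$ moments equal those of $X$.

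Let $u$ be uniform subject to $\sum_ju_j=\nu$. Item 2 is immediate. Item 3 follows from exchangeability, because on $\bits^K$ the $j$th elementary symmetric polynomial is a polynomial of degree $j$ in the coordinate sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Set $r=6a+3$. As before, we may assume that $k$ is large. Let $K$ be the largest odd integer with $K\le k^{1-\eta}$, and take $g$ and $u$ from Lemma~\ref{lem:quadrature}. The moments $\mu_j=\E[u_1\cdots u_j]$ vanish for $1\le j<t$. Applying Fact~\ref{fact:slice} conditionally on the sum gives $|\mu_j|\le C_1K^{-j/2}$ for $j\le2r$. Let $N=\lfloor c_0K^{t/2}/C_1^2\rfloor$.

Draw $\sigma\in\bits^K$ uniformly. Given $\sigma$, let the rows of $Z$ be independent copies of $(\sigma_1u_1,\dots,\sigma_Ku_K)$. Let $L$ be the density of $Z$. The odd function $g(\sigma\cdot x)$ equals $+1$ on every row, so $L$ is supported on $\cA_{t,k}$-positive matrices.

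To check that $L$ is quiet, fix $A$, $B$, and $z_A$, and put $J=A\cup B$. For $\sigma\in\mathbb C^J$, define
\[
F_\sigma=\prod_{i=1}^N\Big(1+\sum_{\emptyset\ne T\subseteq J}\mu_{|T|}Z_{i,T}\prod_{j\in T}\sigma_j\Big)=\sum_\alpha Q_\alpha(Z)\,\sigma^\alpha ,
\]
where $\alpha$ ranges over exponent vectors indexed by $J$. For $I\subseteq J$, the marginal $L_I$ is obtained by setting $\sigma_j=0$ outside $I$ and averaging over signs inside $I$. So $L_I$ is the sum of the $Q_\alpha$ over all $\alpha$ with even entries and support contained in $I$. By inclusion--exclusion, $L^{=J}$ is the sum over those $\alpha$ whose entries are all even and positive.

On the torus $|\sigma_j|=K^{1/4}$, the coefficient of each $Z_{i,T}$ in the $i$th factor has absolute value at most $C_1K^{-t/4}$. Lemma~\ref{lem:product} gives $\|F_\sigma(z_A,\cdot)\|_q\le k^{\eta/20}$ there. Since $Q_\alpha$ is the average of $F_\sigma\sigma^{-\alpha}$ over this torus, $\|Q_\alpha(z_A,\cdot)\|_q\le k^{\eta/20}K^{-|\alpha|/4}$. Summing over $\alpha$,
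\[
\|L^{=J}(z_A,\cdot)\|_q\le k^{\eta/20}\Big(\sum_{e\ge1}K^{-e/2}\Big)^{|J|}\le4^rk^{\eta/20}K^{-|J|/2}\le k^{\eta/10}K^{-|B|/2}.
\]
Thus $L$ is quiet. Trivially $\|L\|_\infty\le2^{NK}$, so Theorem~\ref{thm:lift} gives a density $\Pi$ with $\ln\|\Pi\|_2^2=O(k^{t/2+1})$. Since $N=\Omega(k^{(1-\eta)t/2})$, Lemma~\ref{lem:sq} completes the proof.
\end{proof}

\paragraph{Halfspaces over $\log d$ shared features.}
For a concrete instance of Theorem~\ref{thm:intro-half}, take $k=\log d$ and $\gamma=k^{-1/5}$. Winnow learns one task from $O(\log^{1.8}d)$ samples under any distribution. Exhaustive search learns many tasks from $O(\log^{0.4}d\cdot\log\log d)$ samples each and $O(\log^2d)$ in total. An efficient SQ learner needs $\Theta(\log^{0.8}d\cdot\log\log d)$ samples from each task, even if it can estimate $d^{100}$ averages over tasks to within $d^{-100}$.

\end{document}
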